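# Delay and interruptions of secondary users in the modified Erlang loss system with general service times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modified Erlang loss system, primary users have preemptive priority on $c$ channels and cannot wait, while secondary users queue for the remaining channels. We prove three results on the performance of secondary users.

First, suppose that secondary service times are exponential and that the primary service time has an absolutely continuous component and a finite third moment. Then the mean delay obeys a Kingman-type bound at every stable load, with a constant that depends on neither $c$ nor the rates. The bound is sharp up to such a constant when the spare capacity is at most a small multiple of the mean deviation of the primary occupancy.

Second, for service times with finite variances, we obtain the heavy-traffic limit of the mean delay. A two-moment formula for this limit is asymptotically exact if the primary service time has a density and the primary load moves away from $c$ on the square-root scale. With two channels, however, constant primary service times can cause more delay than Erlang ones.

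Third, for all service time distributions with finite means and all stable loads, the mean number of interruptions lies between $1/10$ and $3$ times an explicit insensitive expression.

## 1. Introduction

In a cognitive wireless network, secondary users transmit on channels that licensed primary users leave idle. The quality of this service depends on how long secondary users wait and how often they are interrupted. Since primary holding times are seldom exponential, it is important to know how these two measures depend on their distribution.

Morozov, Rogozin, Nguyen and Phung-Duc [1] modelled such a network by a modified Erlang loss system. They proved that its stability condition is insensitive to the service time distributions, and they computed both measures for exponential service times. Their simulations with Erlang primary service times suggested two further properties. The mean delay appeared to grow with the variance of the primary service time, and the mean number of interruptions appeared to be almost insensitive.

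Queues with interruptions were solved for one server by Gaver [2], and for several exponential servers by Mitrany and Avi-Itzhak [3]. Multiserver priority queues with phase-type service times have been treated numerically [4]. For a fixed set of servers, Li and Goldberg [5] proved versions of Kingman's bound [6] that are uniform in the number of servers. In the present model the capacity is random, and its fluctuations are those of a loss system. Beneš [7] found their covariance for exponential service times, and Srikant and Whitt [8] developed approximations for general distributions. Davis, Massey and Whitt [9] observed numerically that less variable service times can increase peak blocking under time-varying input. We know of no bound on either measure in the model of [1] that holds for general service times and is uniform in $c$.

This paper gives such bounds and examines both observations of [1].

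- Theorem 1 bounds the mean delay at all stable loads and gives a matching lower bound near saturation. It assumes exponential secondary service times, and a primary distribution with an absolutely continuous component and a finite third moment.
- Theorem 2 gives the heavy-traffic limit, assuming only finite variances. It shows that the first observation is false in general, and identifies a regime in which it is true.
- Theorem 3 proves the second observation up to absolute constants, assuming only finite means and stability.

We borrow the resolvent method of Kipnis and Varadhan [10], the forward and backward martingales of Lyons and Zheng [11], and the quadratic test function of [6]. The ratios of Erlang probabilities that appear below are the routing costs of Krishnan and Ott [12].

Section 2 describes the model, and Section 3 studies the primary system. Section 4 bounds the delay, Section 5 treats heavy traffic, and Section 6 treats interruptions. Section 7 concludes.

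## 2. Description of the system

There are $c$ channels and two independent Poisson inputs with rates $\lambda_1,\lambda_2>0$. Class-$i$ service times are i.i.d. copies of a positive variable $S^{(i)}$ with finite mean $1/\mu_i$.

A primary (class-1) customer takes an idle channel if there is one. Otherwise it interrupts a secondary (class-2) customer, chosen without reference to service times. If all channels hold primary customers, it is lost. Secondary customers start in order of arrival. An interrupted customer goes to the head of the infinite buffer and later resumes its service. No channel idles while a customer waits.

We choose the time unit so that $\mathsf ES^{(1)}=1$, and put $\rho_2=\lambda_2/\mu_2$. We write $S=S^{(1)}$ and denote its distribution, tail and Laplace transform by $G$, $\bar G$ and $\hat G$. Let $N(t)$ and $Q_2(t)$ be the numbers of primary and secondary customers, and put
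$$Y=c-N,\qquad Q=N+Q_2,\qquad I=(c-Q)^+ .$$

The collection $X(t)$ of remaining primary service times is a Markov process. In its stationary law, $N$ has the distribution $\pi(n)\propto\lambda_1^n/n!$, $0\le n\le c$. Given $N$, the remaining times are independent with density $\bar G$ [13, Theorem 1]. Let $B_n$ be the Erlang loss probability for $n$ channels and load $\lambda_1$, and put
$$m=\mathsf EN=\lambda_1(1-B_c),\qquad \Delta=c-m,\qquad \varepsilon=\Delta-\rho_2 .$$

A prime refers to the stationary primary system with $c-1$ channels. Its transition semigroup is $P_t$, and $\|F\|^2=\mathsf E'F(X)^2$. We write $x\pm y$ for the state $x$ with a customer of remaining time $y$ added or removed. The product form gives
$$\lambda_1\mathsf E[F(X);N<c]=m\,\mathsf E'F(X),\qquad \mathsf E\sum_{y\in X}F(X-y,y)=m\,\mathsf E'\!\int_0^\infty F(X,y)\bar G(y)\,dy. \tag{1}$$

The whole system is positive recurrent regenerative if and only if $\varepsilon>0$ [1, Theorem 2]. We always assume this, and use the stationary version on the whole time axis. Conservation of work gives $\mathsf E\min(Q_2,Y)=\rho_2$, so $\mathsf EI=\varepsilon$. As in [1], the mean waiting time $\mathsf EW_q$ and the mean number $\mathsf EN_T$ of interruptions (terminations) of a secondary customer satisfy
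$$L:=\lambda_2\mathsf EW_q=\mathsf E(Q-c)^+=\mathsf EQ_2-\rho_2,\qquad \mathsf EN_T=\frac{\lambda_1}{\lambda_2}\,\mathsf P(N<c\le Q). \tag{2}$$

Finally, let $\Pi$ count the secondary customers who would still be present if they had never waited. It is Poisson with mean $\rho_2$ and independent of the primary system. Thus
$$Z:=N+\Pi\le Q,\qquad \mathsf EZ=c-\varepsilon. \tag{3}$$

## 3. Analysis of the primary system

### 3.1. Erlang weights

Let $\varphi$ be a function with $\mathsf E\varphi(N)=0$. Define
$$w(n)=\frac{\operatorname{Cov}(\varphi(N),\mathbf 1(N>n))}{\lambda_1\pi(n)},\qquad b(\varphi)=m\|w(N)\|^2 .$$
Then $w(c)=0$ and
$$\varphi(n)=n\,w(n-1)-\lambda_1w(n). \tag{4}$$
For $\varphi(n)=n-m$ we denote $w$ by $\omega$. Since $\mathsf P(N\le n)=\pi(n)/B_n$ and $\mathsf E[N\mid N\le n]=\lambda_1(1-B_n)$, we have
$$\omega(n)=1-\frac{B_c}{B_n}.$$
Our results involve the insensitive quantities
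$$\kappa=\mathsf E'\omega(N)=\frac{\operatorname{Var}N}{m},\qquad v=\operatorname{Var}'\omega(N).$$

**Lemma 1.** *For $0\le n<c$,*
$$0\le \mathsf E'[\omega(N)\mid N\le n]-\kappa\le\omega(n+1). \tag{5}$$
*Moreover $v\le\kappa^2$, and $b(\varphi)\le2m\kappa^2$ for every centred 1-Lipschitz function $\varphi$.*

*Proof.* The sequence $1/B_n=\int_0^\infty e^{-t}(1+t/\lambda_1)^ndt$ is increasing and convex. Hence $j\mapsto\omega(c-j)$ is increasing, concave and zero at $0$. Monotonicity gives the left side of (5). Subadditivity gives, for $N\le n$,
$$\omega(N)\le\omega(n+1)+\omega(c-1-(n-N)).$$
Given $N\le n$, the variable $n-N$ has successive probability ratios $(n-i)/\lambda_1$, so it is stochastically increasing in $n$. The conditional mean of the last term is therefore at most its value at $n=c-1$, which is $\kappa$. This proves (5).

Put $d_n=\omega(n)-\omega(n+1)$. Then $\omega(N)^2\le2\sum_{n=N}^{c-1}d_n(\omega(N)-\omega(n+1))$, and (5) gives
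$$\mathsf E'\omega(N)^2\le2\kappa\sum_nd_n\mathsf P'(N\le n)=2\kappa^2 .$$
If $\varphi$ is 1-Lipschitz, both functions $n\pm\varphi(n)$ are nondecreasing, so $|w|\le\omega$. ∎

### 3.2. The effect of one primary customer

Fix $z>0$. Define
$$h(x)=\mathsf E_x\int_0^\infty e^{-zt}\varphi(N(t))\,dt$$
and, for states with fewer than $c$ customers,
$$\psi_s(x)=h(x+s)-h(x),\qquad \bar\psi=\int\psi_s\,G(ds),\qquad \psi^e=\int\psi_s\bar G(s)\,ds .$$
Conditioning on the first accepted arrival shows that $h(X(t))$ is absolutely continuous between accepted arrivals, including at departure instants. Its derivative is
$$zh-\varphi-\lambda_1\mathbf 1(N<c)\bar\psi . \tag{6}$$
Consequently
$$M_t=h(X(t))-h(X(0))+\int_0^t(\varphi-zh)\,du \tag{7}$$
is the compensated sum of the jumps of $h(X)$. It is a martingale with variance $m\int\|\psi_s\|^2G(ds)$ per unit time. Since $\mathsf Eh(X(t))^2$ is constant,
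$$\mathsf E[\varphi h]=z\,\mathsf Eh^2+\frac m2\int\|\psi_s\|^2G(ds). \tag{8}$$
On the other hand, (1) and (4) give
$$\mathsf E[\varphi h]=m\,\mathsf E'[w\psi^e]. \tag{9}$$

To connect (8) and (9), let $U=\sum_{k\ge0}G^{*k}$ be the renewal measure and $\nu(dt)=U(dt)-\delta_0(dt)-dt$. Put
$$\hat\nu(\zeta)=\frac1{1-\hat G(\zeta)}-1-\frac1\zeta,\qquad \gamma=\sup_{\operatorname{Re}\zeta>0}|\hat\nu(\zeta)| .$$
For the exponential distribution $\gamma=0$.

More generally, $\gamma<\infty$ if $\mathsf ES^2<\infty$ and $G$ has a nonzero absolutely continuous component. Indeed, $\hat\nu$ is bounded near $0$ by Taylor's formula. If $\hat G(x_n+iy_n)\to1$ with $x_n>0$, then $x_n\to0$, and hence $\hat G(iy_n)\to1$. The absolutely continuous component and the Riemann–Lebesgue lemma then force $y_n\to0$.

**Lemma 2.** *For every $G$,*
$$\psi^e=\bar\psi+\int e^{-zt}P_t\bar\psi\;\nu(dt). \tag{10}$$
*If $\gamma<\infty$, then*
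$$\|\psi_s\|\le(s+2+2\gamma)\|\bar\psi\|,\qquad \mathsf E[\varphi h]\le2(1+\gamma)^2\,b(\varphi). \tag{11}$$

*Proof.* The systems started from $x+(t+s)$ and $x+t$ have the same occupancy before time $t$. Until then, their other customers form a system with $c-1$ channels. Therefore
$$\psi_{t+s}=\psi_t+e^{-zt}P_t\psi_s . \tag{12}$$
As $h$ is bounded, $\psi_t$ has a uniform limit $\psi_\infty$, and $\psi_t=(1-e^{-zt}P_t)\psi_\infty$. Averaging over $G$ and summing a Neumann series gives
$$\psi_\infty=\int e^{-zt}P_t\bar\psi\;U(dt).$$
Averaging over $\bar G(t)dt$ now gives (10), because $U*(\bar G(t)dt)$ is Lebesgue measure on $[0,\infty)$.

Let $\eta$ be a finite signed measure on $[0,\infty)$. Jensen's inequality and the spectral representation of the stationary process $F(X(t))$ give
$$\Big\|\int P_tF\,\eta(dt)\Big\|^2\le\mathsf E'\Big(\int F(X(t))\,\eta(dt)\Big)^2\le\sup_y|\hat\eta(iy)|^2\,\|F\|^2 .$$
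With $\zeta=z+iy$, the multiplier taking $\bar\psi$ to $\psi_s$ is $(1-e^{-\zeta s})(1+\hat\nu(\zeta)+1/\zeta)$. This yields the first bound in (11). Similarly, $\|\psi^e\|\le(1+\gamma)\|\bar\psi\|$. By (8), $m\|\bar\psi\|^2\le2\mathsf E[\varphi h]$. Substituting these two inequalities into (9) gives the second bound. ∎

### 3.3. Maximal inequalities

**Lemma 3.** *Let $M$ be a martingale with stationary increments, left- or right-continuous paths, and variance $b$ per unit time. For $\delta>0$, both $\mathsf E\sup_{t\ge0}(M_t-M_0-\delta t)$ and $\mathsf E\sup_{t\ge0}(M_0-M_{-t}-\delta t)$ are at most $20b/\delta$.*

*Proof.* The ratio $b/\delta$ does not depend on the time unit. By refining the grid, it therefore suffices to consider integer times.

Fix $n$. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first $k>\tau_j$ with $M_k-M_{\tau_j}\le\delta(k-\tau_j)/2$, truncated at $n$. Let $H_j$ be the maximum of $M_k-M_{\tau_j}$ over the block $\tau_j\le k<\tau_{j+1}$. A block of length one has $H_j=0$. A longer block has length at most $4H_j/\delta$.

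The minimum of $M_k-\delta k/2$ over $0\le k<\tau_{j+1}$ is attained at $\tau_j$. Thus, if $0\le k\le l$ and $l$ lies in block $j$,
$$M_l-M_k-\delta(l-k)\le H_j-\delta(l-k)/2 .$$
Maximize the left side over $l\in[k,n)$ and sum over $k$. Block $j$ contributes at most $H_j(\tau_{j+1}-\tau_j)+H_j^2/\delta\le5H_j^2/\delta$. The same bound holds if we maximize over $k$ and sum over $l$.

Doob's inequality in each block gives $\mathsf E\sum_jH_j^2\le4bn$. Divide by $n$, let $n\to\infty$, and use stationarity. ∎

Below, $C$ denotes finite constants that depend only on $G$.

**Lemma 4.** *Suppose that $G$ has a nonzero absolutely continuous component and $\mathsf ES^3<\infty$. For all $c$, $\lambda_1$, centred $\varphi$ and $T,\delta>0$,*
$$\mathsf E\Big(\int_0^T\varphi(N(u))du\Big)^2\le C\,b(\varphi)T,\qquad \mathsf E\sup_{t\ge0}\Big(\int_{-t}^0\varphi(N(u))du-\delta t\Big)\le\frac{C\,b(\varphi)}\delta .$$

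*Proof.* Write $b=b(\varphi)$.

*Times at most 1.* Choose a set $H$ with $G(H)>0$ on which $G$ has a bounded density $g$ and $\bar G$ is bounded away from zero. Put $a=\mathbf 1_H/G(H)$ and $\tilde a=ag/\bar G$, with $\tilde a=0$ off $H$. Both functions are bounded, and $\tilde a(y)\bar G(y)dy=a(y)G(dy)$ is a probability measure.

Let $A$ be the process that jumps by $w(n)a(y)$ when a primary customer with service time $y$ is accepted and finds $n$ others. Its compensator is $\lambda_1\int w(N)du$.

Put $\Xi=w(N-1)\sum_{y\in X}\tilde a(y)$. For bounded $F$, let $F_u(x)=\mathsf E_xF(X(t-u))$. By (1),
$$\mathsf E[(A_t-A_0)F(X(t))]=\int_0^tm\,\mathsf E'\!\int w(N)a(y)F_u(X+y)\,G(dy)\,du=\mathsf E\Big[F(X(t))\int_0^t\Xi\,du\Big].$$
By the Markov property, $A-\int\Xi\,du$ is therefore a martingale in reversed time, for the filtration $\sigma(X(u),u\ge t)$. By (4), over any interval,
$$\int\varphi\,du=\Big(A-\lambda_1\!\int w(N)du\Big)-\Big(A-\int\Xi\,du\Big)+\int f\,du,$$
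where $f=w(N-1)\sum_{y\in X}(1-\tilde a(y))$.

Both martingales have variance $b\int a^2dG$ per unit time. Given $N$, the summands in $f$ are independent and centred, so $\mathsf Ef^2\le C\,\mathsf E[Nw(N-1)^2]=Cb$. This proves the first claim for $T\le1$. Lemma 3 and the inequality $(f-\delta)^+\le f^2/(4\delta)$ prove the second claim for the supremum over $t\le1$.

Let $\xi_k$ be the supremum of $|\int\varphi\,du|$ over subintervals of $[-k-1,-k]$. The same decomposition and Doob's inequality give $\mathsf E\xi_k^2\le Cb$.

*Times at least 1.* We first show that $\mathsf Eh^2\le Cb$ for all $z$. By (8), (11) and $\mathsf ES^3<\infty$,
$$D:=m\int\|\psi_s\|^2\bar G(s)\,ds\le Cb .$$
The Efron–Stein inequality and (1) give $\mathsf E\operatorname{Var}(h\mid N)\le D$. The function $n\mapsto\mathsf E[h\mid N=n]$ has increments $g_n=\mathsf E[\psi^e\mid N=n]$. The indicators $\mathbf 1(N>n)$ have nonnegative covariances, so
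$$\operatorname{Var}\mathsf E[h\mid N]\le\sum_{n<c}g_n^2\operatorname{Cov}(N,\mathbf 1(N>n))=\sum_{n<c}\lambda_1\pi(n)\omega(n)g_n^2\le D .$$
As $\mathsf Eh=0$, we get $\mathsf Eh^2\le Cb$.

By (8) and (11), the martingale (7) has variance at most $Cb$ per unit time. Letting $z\downarrow0$ in (7) proves the first claim for $T\ge1$.

For integers $1\le k\le n$ and $k\le t<k+1$,
$$\int_{-t}^0\varphi\,du-\delta t\le\Big(M_0-M_{-k}-\frac{\delta k}2\Big)+\Big(\xi_k+|h(X(-k))|+|h(X(0))|-\frac{\delta k}2\Big)+z\int_{-n}^0|h|\,du .$$
Lemma 3 handles the first bracket. Each random term $\xi$ in the second has a law not depending on $k$, and
$$\sum_{k\ge1}\mathsf E(\xi-\delta k/6)^+\le3\mathsf E\xi^2/\delta\le Cb/\delta .$$
Let $z\downarrow0$, and then $n\to\infty$. ∎

## 4. Delay analysis

Put $e(j)=\mathsf E(Y-j)^+$, and let $r$ be the largest integer with $e(r)>\varepsilon/2$, so that $0\le r<c$. Define
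$$\Phi=\frac{\Delta+\mu_2m\kappa^2}{\Delta-\rho_2},\qquad \ell=\mathsf E(r-Y)^+,\qquad d=\mathsf E(N-m)^+ .$$
These quantities are computed from the Erlang distribution $\pi$ and the rates.

**Theorem 1.** *Let secondary service times be exponential. Let $G$ have a nonzero absolutely continuous component and a finite third moment. There is a constant $C$, depending only on $G$, such that for all $c,\lambda_1,\lambda_2,\mu_2$ with $\rho_2<\Delta$,*
$$\lambda_2\mathsf EW_q\le\ell+C\Phi .$$
*If in addition $\Delta-\rho_2\le d/C$, then*
$$\lambda_2\mathsf EW_q\ge(\ell+\Phi)/C .$$

*Proof.* Generate secondary departures by independent Poisson clocks $1,\dots,c$ of rate $\mu_2$. A ring of clock $i$ removes a customer exactly when $i\le\min(Q_2,Y)$. In the interval $(-t,0]$, let $A(t)$ count secondary arrivals, and let $D_j(t)$ count rings of clocks $i\le\min(j,Y)$. Looking back to the last time when $Q_2\le r$, respectively $Q_2\ge j$, gives
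$$(Q_2(0)-r)^+\le\sup_t\,(A(t)-D_{r+1}(t)),\qquad (j-Q_2(0))^+\le\sup_t\,(D_j(t)-A(t)).$$

Now
$$A(t)-D_j(t)=\tilde M_0-\tilde M_{-t}+\mu_2\int_{-t}^0\varphi_j(N)\,du-\mu_2(\varepsilon-e(j))t .$$
Here $\tilde M$ is a martingale with variance at most $2\mu_2\Delta$ per unit time, and $\varphi_j(N)=\mathsf E\min(j,Y)-\min(j,Y)$ is centred and 1-Lipschitz. Split the drift equally between the two random terms. Lemmas 1, 3 and 4 then give
$$\mathsf E(Q_2-r)^+\le C\Phi,\qquad\text{and}\qquad \mathsf E(j-Q_2)^+\le C\Phi\ \text{ if }e(j)\ge2\varepsilon. \tag{13}$$
Since $(Q_2-Y)^+\le(r-Y)^++(Q_2-r)^+$, the upper bound follows.

For the lower bound we may assume $\varepsilon\le d/9$. Note that $d=\mathsf E(Y-\Delta)^+\le\Delta$, so $\rho_2\ge8\varepsilon$.

*Step 1: the term $\ell$.* The law of $Y$ is log-concave, and hence so is the nonincreasing sequence $e(j)$. Put $j_0=\lfloor\Delta\rfloor$ and $j=\lfloor(j_0+r)/2\rfloor$. Then $e(j_0)\ge d$, so $j_0\le r$ and $e(j)^2\ge e(j_0)e(r)\ge4\varepsilon^2$. By (2) and (13),
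$$L\ge j-\rho_2-C\Phi\ge\tfrac12(r-\Delta)+\varepsilon-1-C\Phi .$$
Also $\ell=r-\Delta+e(r)\le r-\Delta+1+\varepsilon/2$, and $\Phi\ge1$. Hence $\ell\le2L+C\Phi$. It remains to prove that $\Phi\le CL$.

*Step 2: reduction to a finite interval.* By (3), $\mathsf E(Z-\mathsf EZ)^+\le L+\varepsilon$. By Jensen's inequality, both $d$ and $\mathsf E(\Pi-\rho_2)^+=\mathsf E(\rho_2-\Pi)^+$ are at most $L+\varepsilon$. In particular $\varepsilon\le L/8$. Therefore
$$\mathsf E(Q_2(0)-Q_2(-T))^+\le\mathsf E|Q_2-\rho_2|\le L+2\mathsf E(\rho_2-\Pi)^+\le4L .$$
We have $Q_2(0)-Q_2(-T)\ge A(T)-D_c(T)$. Apply Jensen's inequality, conditioning once on the secondary arrivals and once on the primary system. With $K_T=\int_0^T(N-m)du$, this gives, for every $T$,
$$4L\ge\mathsf E(A(T)-\lambda_2T)^+-\mu_2\varepsilon T,\qquad 4L\ge\mu_2(\mathsf EK_T^+-\varepsilon T). \tag{14}$$

*Step 3: secondary fluctuations.* A Poisson variable with mean $x\ge1$ has variance $x$ and fourth central moment at most $4x^2$. By Hölder's inequality, its mean positive deviation is at least $\sqrt x/4$. Taking $\lambda_2T=(\rho_2/8\varepsilon)^2$ in (14) gives
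$$4L\ge\frac{\rho_2}{64\varepsilon}\ge\frac{\Delta}{72\varepsilon}.$$

*Step 4: primary fluctuations.* Lemmas 1 and 4 give $\mathsf EK_T^2\le Cm\kappa^2T$. Let $\Gamma=\lambda_1\int_0^T\mathbf 1(N<c)du$, and let $J$ be the number of primary customers accepted in $(0,T]$, minus $\Gamma$.

The derivative in $\log\lambda_1$ of the log-likelihood of the stationary primary path on $[0,T]$ is $N(0)-m+J$. The derivative of $m$ is $\operatorname{Var}N=m\kappa$. Differentiating $\mathsf E\int_0^TN\,du=mT$ thus gives
$$\mathsf E[K_T(N(0)-m+J)]=m\kappa T .$$
The contribution of $N(0)-m$ is at most $Cm\kappa\sqrt{\kappa T}$. Hence $\mathsf E[K_TJ]\ge m\kappa T/2$ once $T\ge C\kappa$.

The function $m-\lambda_1\mathbf 1(n<c)$ has $w(n)=B_c/B_n\le1$ for $n<c$. So $\operatorname{Var}\Gamma\le CmT$ by Lemma 4. For $mT\ge1$, the Burkholder–Rosenthal inequality [14] gives
$$\mathsf EJ^4\le C(\mathsf E\Gamma^2+\mathsf E\Gamma)\le C(mT)^2 .$$
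By Hölder's inequality,
$$\mathsf E[K_TJ]\le(\mathsf E|K_T|)^{1/2}(\mathsf EK_T^2)^{1/4}(\mathsf EJ^4)^{1/4}.$$
It follows that $\mathsf EK_T^+\ge c_0\sqrt{m\kappa^2T}$, with $c_0>0$ depending only on $G$.

Take $T=c_0^2m\kappa^2/(4\varepsilon^2)$. We have $m\kappa\ge d^2$, and also $m\kappa\ge\operatorname{Cov}(N,\mathbf 1(N>m))=d$. Thus both $T/\kappa$ and $mT$ are at least $(c_0d/2\varepsilon)^2$, and the two conditions on $T$ hold when $\varepsilon\le d/C$. Now (14) gives $4L\ge c_0^2\mu_2m\kappa^2/(4\varepsilon)$. Together with Step 3, this proves $\Phi\le CL$. ∎

**Remark 1.** In the region of the lower bound, the mean delay is within a factor depending only on $G$ of the matrix-analytic value in [1]. For $\lambda_1=c/2$, this region extends to spare capacities of order $\sqrt c$.

**Remark 2.** Since $\ell\,e(r)\le\frac14\operatorname{Var}N$, we have $\ell\le m\kappa/(2\varepsilon)$. Thus $\ell$ can be absorbed into $C\Phi$ when $\lambda_1\le c/2$. The factor $\kappa^2$ measures the smoothing caused by losses. For $\lambda_1=2c\to\infty$ one has $m\kappa^2\sim4/c$, although the offered primary work has variance of order $c$ per unit time.

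## 5. Heavy traffic

**Theorem 2.** *Let both service times have finite variances. Fix $c$, $\lambda_1$ and the two distributions, and let $\lambda_2\uparrow\mu_2\Delta$. Then*
$$(\Delta-\rho_2)\,\mathsf EW_q\to\frac{\mathsf E(S^{(2)})^2}{2\,\mathsf ES^{(2)}}+\frac{\sigma^2}{2\Delta},\qquad \sigma^2=m\,(\kappa^2\mathsf ES^2+2\theta v), \tag{15}$$
*where $\theta$ depends only on $G$, $c$ and $\lambda_1$. (For $c=1$ we have $v=0$ and put $\theta=1$.) Moreover:*

1. *$\theta\ge1/2$ and $\sigma^2\le m\kappa\,\mathsf ES^2$.*
2. *If $\gamma<\infty$, then $|\theta-1|\le\gamma\sqrt{2\theta}$. In particular, $\theta$ is then bounded uniformly in $c$ and $\lambda_1$, and $\theta=1$ for exponential $G$.*
3. *If $G$ is fixed and has a density, then*
$$\frac{\sigma^2}{m(\kappa^2\mathsf ES^2+2v)}\to1\qquad\text{as}\quad\beta:=\frac{|\lambda_1-c|}{\sqrt{\lambda_1}}\to\infty .$$

*Proof.* Take $\varphi(n)=n-m$. In this proof, constants $K$ may depend on $c$, $\lambda_1$ and the two distributions, but not on $z$ or $\lambda_2$.

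Let $\tau$ be the time until no primary customer is present. Its mean is finite from every state and from the stationary law. This follows by comparison with the $M/G/\infty$ queue, whose busy period has finite variance when $\mathsf ES^2<\infty$ [15, Chapter 2].

*Step 1: removing the discount.* Place the customers of $x$ on the first $c-1$ channels. Send a primary arrival to channel $c$ only if those channels are full. They then evolve without reference to channel $c$.

Give the successive customers accepted on channel $c$ the service times $S_1,S_2,\dots$. If this channel is initially occupied for a time $s$, all their starting times are nondecreasing in $s$. Hence $\psi_s-s$ is nonincreasing, and
$$\psi_s\le s. \tag{16}$$
If instead $S_1$ starts at time $0$, every customer starts no later than for $s=0$. Hence $\bar\psi\ge0$, and so
$$-1\le\int(\psi_s-s)\,G(ds)\le\mathsf P(S\ge1)(\psi_1-1).$$
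Together with (12), these facts give $|\psi_s|\le K(1+s)$.

It follows that $|h(x)-h(\emptyset)|\le K\sum_{y\in x}(1+y)$, and the right side is integrable. Since $\mathsf Eh=0$, the value $h(\emptyset)$ is bounded in $z$. The strong Markov property at $\tau$ now gives $h(x)-h(\emptyset)\to\mathsf E_x\int_0^\tau\varphi\,du$ as $z\downarrow0$. Thus $h$ converges pointwise, with an integrable bound. Also $z\mathsf Eh^2\to0$, because $|zh|\le c$.

From now on $h$ and $\psi$ denote the limits. Relations (6), (7), (12) and (16) hold with $z=0$, and (8) and (9) become
$$\sigma^2:=m\int\|\psi_s\|^2G(ds)=2m\,\mathsf E'[\omega\psi^e]. \tag{17}$$

*Step 2: customers who have started.* At most $c$ secondary customers have started service and not finished it. Let $R$ be their remaining work. We claim that $R$ is uniformly integrable as $\lambda_2$ varies.

Among the customers who start in a unit interval, those who finish in it have total service time at most $c$, and at most $c$ do not finish. Service times may be drawn at the starting instants. By Wald's identity, the expected number of starts, given the primary path, is therefore at most $2c/\mathsf E\min(S^{(2)},1)$.

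Let $T_j$ be the amount of time in $[-j,0]$ with $N=0$. At such times all started customers are in service. So a customer who starts in $(-j-1,-j]$ and is present at time $0$ has service time greater than $T_j$. By stationarity, $\sum_{j\ge0}\mathsf P(T_j<s)\le1+\mathsf E\tau+s/\pi(0)$.

The expected contribution to $R$ of service times exceeding $x$ is thus at most
$$K\,\mathsf E[S^{(2)}(1+S^{(2)});S^{(2)}>x].$$
The other customers contribute at most $cx$. This proves the claim.

*Step 3: the limit.* Let $W$ be the secondary workload and $V=W+h(X)$. By (7), $V$ has drift $I-\varepsilon$. Its martingale part is a compensated sum of jumps, with variance
$$\Sigma^2=\lambda_2\mathsf E(S^{(2)})^2+\sigma^2$$
per unit time.

Let $f_k$ be a function with $f_k'(x)=\max(-k,\min(x,k))$. The increments of the stationary process $f_k(V)$ are integrable and hence have mean zero. For a jump $u$, the remainder $f_k(V+u)-f_k(V)-uf_k'(V)$ lies in $[0,u^2/2]$ and tends to $u^2/2$ as $k\to\infty$. Moreover $V^-$ is integrable, and $W=R$ whenever $I>0$. Letting $k\to\infty$ gives
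$$\varepsilon\,\mathsf EW=\Sigma^2/2+\mathsf E[(R+h)I].$$
Here $I\le c$ and $\mathsf P(I>0)\le\varepsilon$, so the last term tends to zero by Step 2.

The mean number of customers who have not started is $\mu_2(\mathsf EW-\mathsf ER)$, and it differs from $L$ by at most $c$. This proves the limit in (15).

*Step 4: claim 1.* Evaluate $h$ along the stationary primary system with $n<c$ channels. Its mean drift is zero, so (6) gives
$$\lambda_1B_n\,\mathsf E[\bar\psi\mid N=n]=m-\lambda_1(1-B_n).$$
In other words, $\mathsf E'[\bar\psi\mid N]=\omega(N)$. By (12), $\mathsf E'\psi_s$ is additive in $s$. It is locally bounded and its $G$-average is $\kappa$, so it equals $\kappa s$. Hence (17) reads
$$\sigma^2=m(\kappa^2\mathsf ES^2+\mathcal R),\qquad \mathcal R=\int\operatorname{Var}'\psi_s\;G(ds)=2\operatorname{Cov}'(\omega,\psi^e).$$
For $c=1$ we have $\mathcal R=0$. For $c\ge2$, define $\theta$ by $\mathcal R=2\theta v$. Jensen's inequality gives $\mathcal R\ge\operatorname{Var}'\bar\psi\ge v$. The upper bound on $\sigma^2$ follows from (16) and (17).

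*Step 5: claim 2.* Let $\Lambda$ be the spectral measure of $\omega(N(t))-\kappa$ in the system with $c-1$ channels. Its total mass is $v$. For $z>0$, the covariance of $\omega$ with the last term of (10) equals the covariance of $\bar\psi(X(0))$ with $\int e^{-zt}\omega(N(-t))\nu(dt)$. Apply the Cauchy–Schwarz inequality and let $z\downarrow0$ to obtain
$$|\mathcal R-2v|\le2\eta\sqrt{\mathcal R},\qquad \eta^2=\sup_{z>0}\int|\hat\nu(z+iy)|^2\Lambda(dy). \tag{18}$$
Since $\eta^2\le\gamma^2v$, claim 2 follows.

*Step 6: claim 3.* We may assume $c\ge2$. First let $\lambda_1>c$, so that $\lambda_1B_c\ge\lambda_1-c=\beta\sqrt{\lambda_1}$. In the system with $c-1$ channels, Lemma 1 gives
$$b(\omega-\kappa)\le\sum_{n<c-1}\frac{\pi'(n)\,\omega(n+1)^2}{\lambda_1B_n^2}\le\frac{2\kappa^2}{\beta^2}.$$
Apply (11) to that system with $z=1$. It yields $\int(1+y^2)^{-1}\Lambda(dy)\le C\kappa^2/\beta^2$. Hence, for every $y_0$,
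$$\frac{\eta^2}{\kappa^2}\le\frac{C(1+y_0^2)}{\beta^2}+\sup_{z>0,\,|y|>y_0}|\hat\nu(z+iy)|^2 .$$
Because $G$ has a density, the last term tends to zero as $y_0\to\infty$. Thus $\eta=o(\kappa)$. By claim 2, $\mathcal R\le C\kappa^2$, so (18) gives $\mathcal R-2v=o(\kappa^2)$, as required.

Now let $\lambda_1<c$, and let $\Pi_1$ be Poisson with mean $\lambda_1$. The identity $\operatorname{Var}N=m-\lambda_1B_c\Delta$ gives
$$1-\kappa=\frac{\mathsf P(\Pi_1=c)\,\mathsf E(c-\Pi_1)^+}{\mathsf P(\Pi_1<c)\,\mathsf P(\Pi_1\le c)} .$$
Poisson probabilities decrease on $[\lambda_1,c]$, so $\lambda_1=\operatorname{Var}\Pi_1\ge\mathsf P(\Pi_1=c)(c-\lambda_1)^3/3$. The numerator is therefore at most $3(\beta+1)/\beta^3$. The denominator tends to $1$ by Chebyshev's inequality. Hence $\kappa\to1$ and $v\le\kappa(1-\kappa)\to0$, and claim 1 completes the proof. ∎

### 5.1. Does the delay increase with the variance?

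**Corollary.** *Let all service times have finite variances, and let the primary distributions have mean 1.*

1. *Take two primary distributions with densities and different variances. If $|\lambda_1-c|/\sqrt{\lambda_1}$ is large enough, the larger variance gives the larger mean delay for all $\rho_2$ close enough to $\Delta$.*
2. *Let $c=2$, and let $G$ have a density and variance below $1/3$. If $\lambda_1$ is large enough, constant primary service times give a larger mean delay than $G$ for all $\rho_2$ close enough to $\Delta$.*

*Proof.* The first statement follows from claim 3 of Theorem 2 and $v\le\kappa^2$.

For $c=2$, put $D=\lambda_1^2+2\lambda_1+2$. Then
$$m=\frac{2\lambda_1(1+\lambda_1)}D,\qquad \kappa=\frac{\lambda_1^2+4\lambda_1+2}{(1+\lambda_1)D},\qquad v=\frac{\lambda_1^3}{(1+\lambda_1)^2D^2}.$$
Thus $v/\kappa^2\sim1/\lambda_1$ as $\lambda_1\to\infty$. For the distribution $G$, claim 2 gives $\sigma^2/(m\kappa^2)\to\mathsf ES^2<4/3$.

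Now let $S\equiv1$, and write $y\in(0,1)$ for the state with one customer. By (6),
$$\bar\psi(y)=\Delta y+h(1-y)-h(y),\qquad \frac{dh}{dy}=1-m+\lambda_1\bar\psi(y).$$
Hence $\bar\psi(y)+\bar\psi(1-y)=\Delta$, and $\bar\psi$ has the constant slope $m-\lambda_1\Delta=-2\lambda_1/D$. In the one-channel system, a customer is present with probability $\lambda_1/(1+\lambda_1)$, and its remaining time is uniform. Therefore
$$\mathcal R=v+\frac{\lambda_1}{1+\lambda_1}\cdot\frac{\lambda_1^2}{3D^2},\qquad\text{that is,}\qquad\theta=\frac{\lambda_1+4}6 .$$
It follows that $\sigma^2/(m\kappa^2)\to4/3$. ∎

The second statement applies to the Erlang distributions with shapes 5 and 10. These, and the value $c=2$, were used in the simulations of [1].

## 6. Termination analysis

Define the insensitive probability
$$p^*=\mathsf P(Z\ge c,\ \Pi\ge1)=\sum_{n=0}^c\pi(n)\sum_{j\ge\max(1,\,c-n)}e^{-\rho_2}\frac{\rho_2^j}{j!}.$$

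**Theorem 3.** *For every $c$, all service time distributions with finite means, and all rates with $\rho_2<\Delta$,*
$$\frac1{10}\cdot\frac{\lambda_1}{\lambda_2}\,p^*\le\mathsf EN_T\le3\cdot\frac{\lambda_1}{\lambda_2}\,p^* .$$
*If $\lambda_1\le c$, the constant $1/10$ can be replaced by $1/2$.*

*Proof.* Put $p=\mathsf P(N<c\le Q)$, $p_0=\mathsf P(N<c\le Z)$ and $A=\{Z<c\le Q\}$. By (3), $p=p_0+\mathsf P(A)$. In view of (2), we must compare $p$ with $p^*$.

*Upper bound.* We have $I\le(c-Z)^+$ and $\mathsf EI=\mathsf E(c-Z)$, and $I=0$ on $A$. Hence
$$\mathsf E[c-Z;A]\le\mathsf E[(c-Z)^+-I]=\mathsf E(Z-c)^+ .$$
Put $t=\mathsf P(Z>c)$ and $q=t/\mathsf P(Z\ge c)\in(0,1)$. The law of $Z$ is a convolution of log-concave laws, so $\mathsf P(Z\ge c+j)\le tq^{j-1}$ for every integer $j$. For every integer $l\ge1$ we obtain
$$l\,\mathsf P(A)\le\mathsf E[c-Z;A]+\sum_{j=1}^{l-1}\mathsf P(c-j\le Z<c)\le t\Big[\frac1{1-q}+\sum_{j=1}^{l-1}(q^{-j-1}-q^{-1})\Big].$$

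Choose $l$ with $(l-1)/l\le q\le l/(l+1)$. If $l=1$, the bracket is at most $2$. If $l\ge2$, the bracket divided by $l$ is convex in $q$. At either endpoint $q=k/(k+1)$ it equals
$$(1+1/k)\big((1+1/k)^k-1\big).$$
This is at most $2$, by direct calculation for $k\le6$ and because $\frac87(e-1)<2$ for $k\ge7$. Thus $p\le p_0+2t\le3p^*$.

*Lower bound for $\lambda_1\le9c$.* We have $p^*=p_0+\pi(c)\mathsf P(\Pi\ge1)$ and $p_0\ge\pi(c-1)\mathsf P(\Pi\ge1)$. Since $\pi(c)/\pi(c-1)=\lambda_1/c$, it follows that
$$p\ge p_0\ge\frac{p^*}{1+\lambda_1/c}.$$

*Lower bound for $\lambda_1>9c$.* Put $\chi=Y\mathbf 1(Y\ge2)-\mathbf 1(Y=1)$. Call a time $u$ *bad* if $\int_u^{u'}\chi>0$ for some $u'>u$. The bad times form an open set that contains all times with $Y\ge2$. We first show that $\mathsf P(0\text{ is bad})<3/4$.

The maximal ergodic theorem states that $\mathsf E[\chi(0);0\text{ is bad}]\ge0$. Since $\mathsf P(Y=j+1)\le\mathsf P(Y=j)/9$, this gives
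$$\mathsf P(0\text{ is bad}\mid Y=1)\le\sum_{j\ge2}j\,9^{1-j}=\frac{17}{64}.$$

If $Y(0)=0$, time $0$ is bad exactly when the first primary departure instant is bad. Relative to the stationary law given $Y=1$, the state just after this departure has density
$$D(y)=c\int_0^\infty\bar G(u)\prod_{i=1}^{c-1}\frac{\bar G(u+y_i)}{\bar G(y_i)}\,du .$$
As $\bar G$ is nonincreasing,
$$\mathsf E[D^2\mid Y=1]\le c^2\iint\bar G(u)\bar G(u')\Big(\int_{\max(u,u')}^\infty\bar G(y)\,dy\Big)^{c-1}du\,du'=\frac{2c}{c+1}<2 .$$
By the Cauchy–Schwarz inequality, $\mathsf P(0\text{ is bad}\mid Y=0)\le\sqrt{17/32}$. Also $\mathsf P(Y\ge2)\le1/81$. Hence
$$\mathsf P(0\text{ is bad})\le\sqrt{17/32}+1/81<3/4 .$$

By ergodicity, the bad set is a union of bounded open intervals. Take one of them, with left endpoint $u_0$. Let $u_1\ge u_0$ be the first time with $Q_2=0$, or the right endpoint if that comes earlier.

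Since $u_0$ is not bad, $\int_{u_0}^{u_1}\chi\le0$. Thus, during $[u_0,u_1]$, the secondary work done while $Y\ge2$ is at most that done while $Y=1$. All secondary work done in the interval after $u_1$ arrived during the interval.

Secondary work is done with $Y=1$ at rate $\mathsf P(Y=1,Q_2\ge1)\le p$. By independence of the inputs, it arrives at bad times at rate at most $3\rho_2/4$. Taking time averages gives $\rho_2\le2p+3\rho_2/4$. Hence $p\ge\rho_2/8\ge p^*/8$. ∎

## 7. Conclusion

The two performance measures depend on the service time distributions in different ways. The mean number of terminations is insensitive up to absolute constants throughout the stability region. In heavy traffic, and with finite variances, the mean delay contains the Pollaczek–Khinchine term $m\kappa^2\mathsf ES^2$, but it is not always monotone in the primary variance.

Under the assumptions of Theorem 1, the delay has an upper bound at every stable load that is uniform in the number of channels, and this bound has the correct order near saturation. We have not obtained matching delay bounds in light secondary traffic, a version of Theorem 1 for general secondary service times, or the exact value of $\theta$ for general $G$ when $\lambda_1-c=O(\sqrt c)$.
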